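# Optimally Teaching a Behavior Cloning Agent with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many demonstrations are needed to teach a policy from an arbitrary class when the learner may be designed together with the teacher. This is the multiclass sample compression problem. At fixed Natarajan dimension, the known upper bounds in terms of the action set $\mathcal A$ are at least linear in $\log|\mathcal A|$, and the known lower bound is $\Omega(\sqrt{\log|\mathcal A|})$. We show that the lower bound gives the correct rate, up to a factor $\sqrt{\log\log|\mathcal A|}$, on every state space $\mathcal S$ with $\log\log|\mathcal S|=O(\sqrt{\log|\mathcal A|})$.

For a class of DS dimension $\Delta$, our algorithm uses $O(\Delta\sqrt{\log|\mathcal A|}+\Delta\log\log|\mathcal S|)$ demonstrations, and the first term is optimal up to a constant. A finite class $\Pi$ needs only $O(\sqrt{\Delta\log|\Pi|})$ demonstrations, which is also optimal. For on-policy demonstrations in a known environment, we remove the dependence on $\mathcal S$.

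## 1 Motivation

Bharti, Wright, Singla and Zhu [1] characterize the smallest demonstration set that teaches a linear policy to a version space learner. Their set can be arbitrarily large with only three features. A better chosen learner avoids this: a maximum-margin learner needs no more demonstrations than there are features, whatever the number of actions [14].

Outside linear classes, no bound independent of the number of actions is possible [8]. We therefore ask: **how does the cost of teaching a low-dimensional policy class grow with the number of actions?**

**Example 1 (Wait or announce).** There are $n$ states. The actions are "wait" and the nonempty subsets of $[n]$, so $n=\log|\mathcal A|$. Policy $\pi_J$ announces $J$ at the states in $J$ and waits elsewhere. A version space learner must see all $n$ states to learn $\pi_\emptyset$. The graph dimension, which governs the bounds inherited from binary classification, is also $n$. Yet a learner that waits by default needs at most one demonstration.

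Not every one-dimensional class is this easy. Pabbaraju asked whether the cost must grow with $|\mathcal A|$ at fixed Natarajan dimension [8], and later showed that it must [10]. The rate was left open.

**Our Contributions.** Let $d$ and $\Delta$ be the Natarajan and DS dimensions.

1. A finite class can be taught at cost $O(\sqrt{\Delta\log|\Pi|})$ (Theorem 1).
2. On finite state and action spaces, the cost is $O(\Delta\sqrt{\log|\mathcal A|}+d\log\log|\mathcal S|)$. In terms of $d$ alone it is $\widetilde O(d\sqrt{\log|\mathcal A|})+O(d\log\log|\mathcal S|)$ (Theorem 2).
3. In a known environment, the cost is $O(\Delta\sqrt{\log|\mathcal A|})$ for any state space (Theorem 3).
4. The square-root terms in Theorem 1 and in the DS bound of Theorem 2 cannot be improved (Theorem 4).

The upper bounds are the new results. Theorem 4 extends the known lower bound to higher dimension.

## 2 Problem Formulation

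An instance is a nonempty class $\Pi\subseteq\mathcal A^{\mathcal S}$ of deterministic policies. We write $c=|\mathcal A|\ge2$. Logarithms are base two, and all implied constants are absolute.

> **Procedure 1: Teaching protocol of size $k$**
> 1. The teacher receives $D=\{(s,\pi^\dagger(s)):s\in S\}$ for a target $\pi^\dagger\in\Pi$ and a finite set $S\subseteq\mathcal S$ of accessible states.
> 2. The teacher sends a sequence of at most $k$ demonstrations from $D$, with repetitions allowed, and at most $k$ bits.
> 3. The learner outputs a policy, which must agree with all of $D$.

### 2.1 The Learner

The learner is a fixed map from messages to $\mathcal A^{\mathcal S}$. It knows $\Pi$ but neither $S$ nor $\pi^\dagger$, and its output may lie outside $\Pi$. We impose no computational restriction.

A nonempty finite set $W\subseteq\mathcal A^t$ is a *pseudo-cube* if, for every $w\in W$ and every coordinate $i$, some $w'\in W$ differs from $w$ exactly at $i$.

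- The *DS dimension* [14] is the largest $t$ such that the restriction of $\Pi$ to some $t$ states contains a pseudo-cube.
- The *Natarajan dimension* is the largest $t$ such that a restriction to $t$ states contains a product of $t$ two-element sets.

Let $\Delta$ and $d$ be these dimensions, replaced by $1$ if they are zero. Then $d\le\Delta$. A $t$-dimensional pseudo-cube has at least $2^t$ elements, so $\Delta\le\log|\Pi|$ when $|\Pi|\ge2$.

We use the following bound of Haussler and Long [16]. If $W\subseteq\Lambda_1\times\dots\times\Lambda_n$ has Natarajan dimension at most $d$ and every $|\Lambda_i|\le\ell$, then

$$|W|\le\sum_{j\le d}\binom nj\binom \ell2^j\le(n\ell^2+1)^d. \tag{1}$$

### 2.2 The Teacher

The teacher knows the learner. The *teaching cost* $\mathrm{TC}(\Pi)$ is the least $k$ for which some learner can be taught every $D$ in Procedure 1. It is the size of the best sample compression scheme for $\Pi$ [2,5]. If demonstrations must be sent as an unordered set, their order and repetitions can be described with $O(k\log k)$ further bits.

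## 3 Algorithm and Analysis

The teacher first narrows $\Pi$ to a short list that both parties can compute. It then teaches from that list. The four lemmas of this section are proved in the appendix.

### 3.1 Teaching from a Short List

We begin with a known algebraic property of the DS dimension [15,9].

**Lemma 1 (Spanning).** Let $W\subseteq\mathcal A^n$ be finite, with DS dimension at most $\Delta$. Every real function on $W$ is a linear combination of the indicators $\mathbf 1[w|_I=v]$ with $|I|\le\Delta$ and $v\in\mathcal A^I$.

A small demonstration set can be taught by boosting. For an integer $q\ge1$, put

$$R(q)=\min\{\Delta q,\ dq\log(2dq\log c)\},$$

omitting the second term if $c$ is infinite.

**Lemma 2 (Small demonstration sets).** For every finite $L\subseteq\Pi$ there is a protocol of size $O(R(q))$ that teaches every $D$ with $|D|\le d2^q$ that is consistent with a policy in $L$.

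A large demonstration set offers so many possible messages that the teacher's choice among them can name a policy.

**Lemma 3 (Large demonstration sets).** Let $|L|=N\ge2$, $|X|\le N^N$ and $m\ge2$. Put $k=1+\lceil3\log N/\log m\rceil$. There is a map $F:X^k\to L$ such that $F(Y^k)=L$ for every $Y\subseteq X$ of size $m$.

The first cost increases with the size of $D$ and the second decreases. Combining them gives a bound for every $D$.

**Proposition 1.** If $L\subseteq\Pi$ has finite size $N\ge2$, then for every integer $q\ge1$,

$$\mathrm{TC}(L)=O\!\left(R(q)+\frac{\log N}{q+\log d}\right).$$

*Proof.* Each state partitions $L$ according to the action taken there. Call two states equivalent if they induce the same partition, and choose a representative $\bar s$ of each equivalence class. The set $X$ of representatives has size at most $N^N$.

For $\pi\in L$, the actions $\pi(s)$ and $\pi(\bar s)$ determine each other through a bijection that does not depend on $\pi$. Thus $D$ induces a consistent demonstration set $\bar D$ on $X$. The teacher can convey any member of $\bar D$ by sending a corresponding member of $D$. The learner can convert any policy agreeing with $\bar D$ into one agreeing with $D$.

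Let $m=d2^q$. If $|\bar D|\le m$, apply Lemma 2. Otherwise choose a set $Y$ of $m$ states of $\bar D$ and a policy $\pi\in L$ consistent with $D$. By Lemma 3, some sequence in $Y^k$ is mapped to $\pi$. The teacher sends the corresponding demonstrations, and the learner applies $F$. One bit distinguishes the two cases. ∎

**Theorem 1 (Finite classes).** For arbitrary $\mathcal S$ and $\mathcal A$, every finite class satisfies

$$\mathrm{TC}(\Pi)=O\big(\sqrt{\Delta\log|\Pi|}\big).$$

*Proof.* A single policy needs no teaching. Otherwise apply Proposition 1 with $L=\Pi$ and $q=\lceil\sqrt{\log|\Pi|/\Delta}\rceil$, and use $\Delta\le\log|\Pi|$. ∎

### 3.2 Shortening the List with One Demonstration

Assume now that $c$ is finite, and put $u=c^2d$. For a finite list $L$, let

$$V_L(s,a)=\{\pi\in L:\pi(s)=a\}.$$

The demonstration $(s,a)$ *cuts* a pair of policies if exactly one of them belongs to $V_L(s,a)$.

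**Lemma 4 (A tree with few cut edges).** Every $L\subseteq\Pi$ of finite size $N\ge2$ has a spanning tree $\mathcal T_L$ in which each demonstration cuts at most

$$B(N)=4u^{8d}\log N+8c^2N^{1-1/d}\log^2N$$

edges. There is an absolute constant $C\ge1$ such that $B(N)\le N^{1-1/(2d)}$ whenever $N\ge u^{Cd}$.

Suppose $L$ contains both a policy consistent with $D$ and an inconsistent one. Then some edge of $\mathcal T_L$ joins a consistent policy to an inconsistent one, and some demonstration in $D$ cuts it. On receiving that demonstration, the learner can discard every policy except the matching endpoints of the edges it cuts. At most $B(N)$ policies remain, and one of them is consistent with $D$.

### 3.3 The Teaching Algorithm and Analysis

Both parties fix a tree $\mathcal T_L$ for every list in advance.

> **Algorithm 1: Teach by shortening the list**
> 1. Set $L\leftarrow\Pi$.
> 2. While $|L|>u^{Cd}$ and some policy in $L$ is inconsistent with $D$:
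>    - choose an edge of $\mathcal T_L$ with exactly one endpoint consistent with $D$;
>    - send a demonstration $(s,a)\in D$ that cuts it;
>    - replace $L$ by the endpoints in $V_L(s,a)$ of all edges cut by $(s,a)$.
> 3. If every policy in $L$ is consistent with $D$, tell the learner to output the first one.
> 4. Otherwise teach $D$ from $L$ using Proposition 1.

The number of iterations is sent in unary, and one more bit distinguishes steps 3 and 4.

**Theorem 2 (Teaching with many actions).** Let $\mathcal A$ and $\mathcal S$ be finite, with $|\mathcal S|\ge4$, and put $\lambda=\log(2d\log|\mathcal A|)$. Then

$$\mathrm{TC}(\Pi)=O\big(\Delta\sqrt{\log|\mathcal A|}+d\log\log|\mathcal S|\big) \tag{2}$$

and

$$\mathrm{TC}(\Pi)=O\big(d\sqrt{\lambda\log|\mathcal A|}+d\lambda+d\log\log|\mathcal S|\big). \tag{3}$$

If $d=1$, both bounds hold with $\log^*|\mathcal S|$ in place of $\log\log|\mathcal S|$.

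*Proof.* The learner can reconstruct every list in Algorithm 1, and every list contains a policy consistent with $D$. Hence the algorithm is correct.

By (1), initially $\log|L|\le d\log(|\mathcal S|c^2+1)$. Each iteration multiplies $\log|L|$ by at most $1-1/(2d)$. The loop has stopped by the time $\log|L|\le d\log c^2$. The number of iterations is therefore at most

$$1+2d\ln\frac{\log(|\mathcal S|c^2+1)}{\log c^2}=O(d\log\log|\mathcal S|).$$

If step 4 is reached, then $\log|L|=O(d\log c+d\log d)$. By Proposition 1, that step costs

$$O\big(R(q)+d\log c/q+d\big).$$

Taking $q=\lceil\sqrt{\log c}\rceil$ proves (2). For (3), take $q=\lceil\sqrt{\log c/\lambda}\rceil$. Then $q\le2\log c$, so $R(q)=O(dq\lambda)$, and the bound follows.

Finally let $d=1$, so that $B(N)\le12c^{16}\log^2N$. While $\log N>c^{16}$, an iteration reduces the list size from $N$ to at most $12\log^3N$. Within $O(\log^*|\Pi|)$ iterations, either the loop stops or $\log N\le c^{16}$. One more iteration gives $N\le12c^{48}$, which ends the loop if $C$ was chosen large enough. By (1),

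$$\log^*|\Pi|\le\log^*|\mathcal S|+\log^*c+O(1),$$

and $\log^*c=O(\sqrt{\log c})$. ∎

### 3.4 Teaching in a Known Environment

So far the accessible set $S$ was arbitrary. In behavior cloning it is often the set of states that the target itself can reach.

Fix a Markov decision process known to the learner. Let $D_\pi$ be the demonstrations of $\pi$ on the states it reaches with positive probability, and assume that every $D_\pi$ is finite.

**Theorem 3 (On-policy teaching).** For finite $\mathcal A$ and arbitrary $\mathcal S$, one protocol of size $O(\Delta\sqrt{\log|\mathcal A|})$ teaches every $D_\pi$ with $\pi\in\Pi$.

*Proof.* Let $\mathcal D=\{D_\pi:\pi\in\Pi\}$. If $\pi'$ agrees with $D_\pi$, induction on time shows that the two policies reach the same states, so $D_{\pi'}=D_\pi$. Thus the functions

$$\chi_D(\pi)=\mathbf 1[\pi\text{ agrees with }D],\qquad D\in\mathcal D,$$

have disjoint nonempty supports in $\Pi$. In particular, they are linearly independent.

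Call $(I,v)$ a *candidate* for $D$ if $I$ is a set of at most $\Delta$ states of $D$ and $v\in\mathcal A^I$. The actions in $v$ need not agree with $D$. By Lemma 1, $\chi_D$ lies in the span of the indicators $\mathbf 1[\pi|_I=v]$ of its candidates. Any $r$ members of $\mathcal D$ therefore have at least $r$ candidates between them.

Each member has finitely many candidates, so Hall's theorem assigns distinct candidates to all members of $\mathcal D$. This holds even if $\mathcal D$ is infinite.

If $D$ is assigned $(I,v)$, the teacher first sends $|I|$ in unary and the true demonstrations on $I$. At most $c^\Delta$ members of $\mathcal D$ are assigned a candidate with this state set. Fixing a consistent policy for each gives a list of size at most $c^\Delta$ that depends only on $I$ and contains a policy consistent with $D$. Apply Theorem 1 to this list. ∎

## 4 Hard Instances

We use the optimal refutation of the Alon–Saks–Seymour conjecture.

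**Fact (Pabbaraju [10]).** There is a constant $\kappa>0$ such that, for infinitely many $n$, some graph has chromatic number at least $2^{\kappa\log^2n}$ and has its edges partitioned into at most $n$ complete bipartite graphs.

The earlier graphs of Balodis et al. [11] would give the following theorem up to factors polynomial in $\log\log n$.

**Theorem 4 (Optimality).** For infinitely many $n$ and every $1\le r\le n$, there is a class with DS dimension at most $r$, with $rn$ states and with $\log|\mathcal A|=\Theta(\log^2n)$, such that

$$\log|\Pi|\le r\log|\mathcal A|\qquad\text{and}\qquad\mathrm{TC}(\Pi)=\Omega\big(r\sqrt{\log|\mathcal A|}\big).$$

In particular, $\mathrm{TC}(\Pi)=\Omega(\sqrt{r\log|\Pi|})$.

*Proof.* Take a graph from the Fact with $n$ large, and put $N=2^{\lfloor\kappa\log^2n\rfloor}$. Each vertex defines a partial binary labeling of $[n]$. Coordinate $i$ is $0$ or $1$ according to the side of the $i$th bipartite graph that contains the vertex, and is undefined if neither side does. The vertices whose labelings agree with a fixed $h\in\{0,1\}^n$ form an independent set.

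*Selecting the labelings.* There is a nonempty set $U$ of these labelings such that every $h$ agrees with at most a $4n/N$ fraction of $U$. Otherwise we could repeatedly remove more than that fraction of the remaining labelings. There are at most $3^n$ labelings, so this would color the graph with at most $\lceil N\ln3/4\rceil<N$ colors, a contradiction.

Draw $p_1,\dots,p_N$ independently and uniformly from $U$. A fixed $h$ agrees with at most $4n$ of them in expectation. By the Chernoff bound, it agrees with $24n$ or more with probability at most $2^{-24n}$. A union bound lets us fix a draw in which every $h$ agrees with at most $24n$ of them.

*The base class.* Let $\pi_j$ follow $p_j$ where it is defined, and take a private action $*_j$ elsewhere. There are $N+2$ actions.

A pseudo-cube on two states contains no private action, because each action it uses occurs in two different patterns. It must therefore equal $\{0,1\}^2$. But the patterns $00$ and $11$ would place one edge in two of the bipartite graphs. Hence the base class has no two-dimensional pseudo-cube.

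*The product.* Let $\Pi$ be the product of $r$ copies of this class on disjoint sets of states. Among any $r+1$ states, two lie in the same copy. Fixing the other coordinates of a pseudo-cube on these states would give a two-dimensional pseudo-cube in the base class. So the DS dimension is at most $r$. Also $|\Pi|\le N^r$.

Each tuple $(j_1,\dots,j_r)\in[N]^r$ gives a demonstration set, consisting of the defined entries of $p_{j_1},\dots,p_{j_r}$. Any output policy agrees with at most $(24n)^r$ of these tuples. These sets use at most $2rn$ different demonstrations, so a protocol of size $k$ has at most $(2rn+1)^k2^{k+1}$ messages for them. Therefore

$$k\log(4rn+2)+1\ge r\log\frac N{24n}.$$

Since $r\le n$, this gives $k=\Omega(r\log n)=\Omega(r\sqrt{\log|\mathcal A|})$. ∎

## 5 Related Work

Sample compression is due to Littlestone and Warmuth [2]. Floyd and Warmuth [3] conjectured that binary classes have schemes of size linear in the VC dimension. Moran and Yehudayoff [4] proved an exponential bound, and Cai et al. [6] a near-quadratic one. Quadratic bounds by Li and by Huang and Lu are reported in [7].

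Multiclass bounds derived from binary schemes [5,6] are at least linear in the graph dimension, which can be of order $d\log|\mathcal A|$. Boosting gives $O(\Delta\log|D|)$ [9], and halving gives $O(\log|\Pi|)$. For fixed $\Delta$ and $|\mathcal S|=|\mathcal A|$, the best of these bounds is $O(\log|\mathcal A|)$. Theorem 2 improves it to the optimal $O(\sqrt{\log|\mathcal A|})$.

The closest technique is that of Zhou, Rong and Lin [7]. For binary classes they use a random decoding table to exploit long samples, and obtain size $O(d\log\log|\mathcal S|)$, improving on [18]. Lemma 3 is a version of their table idea. Our square-root bounds come from balancing it against boosting on a list whose size depends only on $d$ and $|\mathcal A|$.

The remaining ingredients have the following sources.

- Lemma 1 and its use for one-inclusion prediction are from [15,9].
- Lemma 2 uses boosting [20] and the approach of learning through short lists of labels [13].
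- Lemma 4 adapts the reweighting construction of Chazelle and Welzl [17].
- The rank argument in Theorem 3 is in the spirit of Frankl and Pach [19].
- The passage from bipartite partitions to partial labelings is from [12], and the private actions are from [8]. The case $r=1$ of Theorem 4 is due to [10].

## 6 Conclusion

At fixed DS dimension, the worst-case teaching cost of a finite class is of order $\sqrt{\log|\Pi|}$. In terms of the number of actions, it is of order $\sqrt{\log|\mathcal A|}$ over all state spaces with $\log\log|\mathcal S|=O(\sqrt{\log|\mathcal A|})$. At fixed Natarajan dimension, the latter rate holds up to a factor $\sqrt{\log\log|\mathcal A|}$.

We have removed the term $d\log\log|\mathcal S|$ only for known environments, and we have not shown that it is necessary otherwise. Removing it from (2) in general would prove the Floyd–Warmuth conjecture, which this paper does not settle.

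## 7 Appendix

### 7.1 Proof of Lemma 1

If the indicators do not span, some nonzero $f:W\to\mathbb R$ is orthogonal to all of them. Define its marginals by

$$f_I(v)=\sum_{w:\,w|_I=v}f(w).$$

Choose an inclusion-minimal $I$ with $f_I\ne0$. Orthogonality gives $|I|>\Delta$.

For each $i\in I$, the marginal $f_{I\setminus\{i\}}$ vanishes. Hence every point in the support of $f_I$ has another support point that differs from it exactly at $i$. This support is a pseudo-cube inside $W|_I$, contradicting $|I|>\Delta$. ∎

### 7.2 Proof of Lemma 2

Assume that $D$ is nonempty and consistent with $\pi\in L$.

**From leave-one-out rules to blocks.** Consider a rule that receives a set $U$ of at most $n$ states, a state $s\in U$, and the actions on $U\setminus\{s\}$. It returns a *menu*, meaning a set of actions for $s$. Call the rule *good* if, whenever $U$ consists of states of $D$, its menu misses $\pi(s)$ for at most $n/4$ states $s\in U$.

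A *block* of $n-1$ demonstrations defines a menu at every state $s$. If $s$ occurs in the block, the menu is the demonstrated action. Otherwise apply the rule with $U$ consisting of $s$ and the states of the block.

Draw $n$ demonstrations independently from any distribution on $D$. By exchangeability, the first $n-1$ give a menu that misses the last with probability at most $1/4$. Thus:

> (∗) For a good rule and any distribution on $D$, some block misses a set of demonstrations of probability at most $1/4$.

**Boosting.** Suppose a good rule has menus of size at most one. Give each demonstration weight one. In each of $5q$ rounds, choose a block by (∗) for the normalized weights, and triple the weights of the demonstrations it misses.

The final total weight is at most $|D|(3/2)^{5q}$. A demonstration missed in at least half of the rounds has weight at least $3^{5q/2}$. The number of such demonstrations is therefore at most

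$$d2^q(\sqrt3/2)^{5q}\le d.$$

The teacher sends the blocks and these exceptions, padded to length $d$ with demonstrations from $D$. The learner takes a plurality vote and corrects the exceptions. The cost is at most $5qn+d$.

**The bound $O(\Delta q)$.** It suffices to give a good rule with $n=4\Delta$ and menus of size at most one. Let $W=L|_U$ and $t=|U|$. If $t\le\Delta$, any answer is acceptable, so assume $t>\Delta$.

For $W'\subseteq W$, let $W'_{-s}$ be its projection with coordinate $s$ deleted. By Lemma 1, the real functions on $W'$ have a basis in which each function involves at most $\Delta$ coordinates. At most $|W'_{-s}|$ of the basis functions omit coordinate $s$. Summing over $s$ gives

$$\sum_{s\in U}|W'_{-s}|\ge(t-\Delta)|W'|. \tag{4}$$

Call the pairs $(s,w|_{U\setminus\{s\}})$ the *lines* of $w$. Inequality (4) is Hall's condition for assigning to each $w\in W$ exactly $t-\Delta$ of its lines, with no line assigned twice. Fix such an assignment. The rule answers $\{w(s)\}$ when the queried line is assigned to $w$, and the empty menu when it is unassigned. For every target it misses at most $\Delta=n/4$ states.

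**The bound $O(dq\log(2dq\log c))$.** Suppose the learner already has menus $\Lambda(s)$ of size at most $\ell$ that contain the correct action throughout $D$. Initially $\Lambda(s)=\mathcal A$. For $|U|\le n$, let

$$W=L|_U\cap\prod_{s\in U}\Lambda(s).$$

By (1), $|W|\le\Omega$, where $\Omega=(n\ell^2+1)^d$.

Suppose the given actions on $U\setminus\{s\}$ extend to a member of $W$; otherwise the rule returns the empty menu. Choose a uniformly random ordering of $U$. Among the members of $W$ that have the given actions on the predecessors of $s$, take the fraction whose action at $s$ is $a$. Let $P_s(a)$ be the expectation of this fraction.

For $w\in W$ and any fixed ordering, the fractions for the successive actions of $w$ multiply to $1/|W|$. Jensen's inequality gives

$$\sum_{s\in U}\log\frac1{P_s(w(s))}\le\log|W|\le\log\Omega.$$

Consequently the rule that returns $\{a:P_s(a)\ge\Omega^{-4/n}\}$ is good. Its menus have size at most $(n\ell^2+1)^{4d/n}$.

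First take $n=32d$. Apply (∗) $q$ times, each time to the uniform distribution on the demonstrations missed so far, repeating a block if none remain. At most $d$ demonstrations are missed by all blocks, and the teacher sends them explicitly. The union of the resulting menus contains the correct action throughout $D$. Its size at each state is at most

$$q(32d\ell^2+1)^{1/8}+1\le3dq\,\ell^{1/4}.$$

This stage costs $O(dq)$ demonstrations. If $\ell\ge(3dq)^4$, it reduces the menu size to at most $\sqrt\ell$. After at most $\log\log c$ stages, $\ell\le(3dq)^4$.

Now choose $n=O(d\log(2dq))$ with $(n\ell^2+1)^{4d/n}<2$. The rule has menus of size at most one, so boosting finishes at cost $O(dq\log(2dq))$. The total cost is $O(dq\log(2dq\log c))$.

In both protocols, all block lengths and stage counts depend only on the parameters, so the learner can parse the message. ∎

### 7.3 Proof of Lemma 3

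Choose the values of $F$ independently and uniformly in $L$. For a fixed $Y$ of size $m$ and a fixed $\pi\in L$,

$$\Pr[\pi\notin F(Y^k)]\le e^{-m^k/N}\le e^{-mN^2},$$

because $m^{k-1}\ge N^3$. There are at most $N^{Nm+1}$ pairs $(Y,\pi)$. Since $m,N\ge2$,

$$(Nm+1)\ln N\le\tfrac54Nm\ln N<mN^2.$$

The union bound is less than one, so a suitable $F$ exists. ∎

### 7.4 Proof of Lemma 4

Let $\mathcal V$ be the family of distinct sets $V_L(s,a)$. By (1):

> (∗∗) Any $M$ members of $\mathcal V$ divide $L$ into at most $(Mc^2+1)^d$ nonempty parts.

**The size of $\mathcal V$.** Put $t=\lceil8d\log u\rceil$. Then $tc^2+1\le10u^2\le u^6$, so $(tc^2+1)^d<2^t$.

If $\mathcal V$ shattered $2^t$ policies, then $t$ of its sets would separate all of them, contrary to (∗∗). Its VC dimension is thus less than $2^t\le2u^{8d}$. Sauer's lemma gives

$$\log|\mathcal V|\le2u^{8d}\log(N+1)\le4u^{8d}\log N. \tag{5}$$

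**A pair that is rarely separated.** Fix a distribution on $\mathcal V$ and any $j\ge2$ policies of $L$. We claim that some two of them are separated with probability at most

$$\delta_j=8c^2j^{-1/d}\ln N.$$

If $j^{1/d}\le4c^2$, then $\delta_j\ge1$ and there is nothing to prove. Otherwise put $M=\lceil j^{1/d}/(4c^2)\rceil$. Then $Mc^2+1<j^{1/d}$, so by (∗∗) no $M$ sets separate all $j$ policies.

If the claim failed, $M$ independent draws would leave some pair unseparated with probability at most

$$\binom j2e^{-\delta_jM}\le\binom j2N^{-2}<1.$$

Some $M$ sets would then separate all $j$ policies, a contradiction.

**Building the tree.** Give every member of $\mathcal V$ weight one, and call all policies active. When $j\ge2$ policies are active, apply the claim to the normalized weights. Join the resulting pair by an edge, deactivate one endpoint, and double the weight of every set that separates the pair. After $N-1$ steps the edges form a spanning tree.

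The final total weight is at most $|\mathcal V|\exp(\sum_{j=2}^N\delta_j)$. A set that separates $b$ edges has weight $2^b$. Using (5) and

$$\sum_{j=2}^Nj^{-1/d}\le N^{1-1/d}\sum_{j=2}^N\frac1j\le N^{1-1/d}\log N,$$

we obtain $b\le B(N)$.

**Large lists.** Suppose $N\ge u^{Cd}$, and put $x=N^{1/d}\ge u^C\ge4^C$. For a sufficiently large absolute $C$, the first term of $B(N)$ is at most

$$4N^{8/C}\log N\le\sqrt N/2.$$

Since $c^2d^2\le u^2\le x^{2/C}$, the second term is at most

$$8x^{2/C}(\log^2x)\,N/x\le N/(2\sqrt x).$$

Each of these bounds is at most $\tfrac12N^{1-1/(2d)}$. ∎
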